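# Testing Against the Hold-Out Winner Needs a Multiplicity Correction at Only One Scale: Gaussian Estimates and Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple confidence set for the best of several models keeps each model that a paired test cannot separate from the hold-out winner. For Gaussian risk estimates with an arbitrary known covariance matrix, we characterize the smallest critical value that makes this set valid for all risk vectors. It is at least the quantile obtained by correcting for the worst single ball of competitors, and at the 95% level it exceeds that quantile by at most 2.2. The largest possible excess vanishes as the confidence level tends to one, at a rate that we identify. For Forward Selection with Gaussian noise of known variance and comparable training and validation designs, the critical value is bounded in the length of the path.

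We also prove a finite-sample version, up to a universal constant, for iid bounded losses. It needs no margin condition and has no iterated-logarithm term. For countable classes of binary classifiers, we determine up to constants the distribution-free critical value of McNemar's test against the empirical risk minimizer. That value is finite if and only if the class has finite star number.

# Chapter 1. Introduction

After scoring several models on a validation set, analysts often report the winner along with every model that is not significantly worse. They use ordinary paired tests, which ignore how the winner was found. Wieczorek (2018, Section 7.2) tried this rule on nested regression models under the name HFnaive. Its simulated coverage was close to nominal, and the thesis left the explanation open.

We determine how much correction the rule needs. Let $\hat R_t$ estimate the risk of model $t$, let $\hat t$ be the winner, and let $s_{jt}$ be the standard error of $\hat R_j-\hat R_t$. The rule keeps model $j$ when

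$$Z_j=\frac{\hat R_j-\hat R_{\hat t}}{s_{j\hat t}}$$

is at most a critical value. The customary analysis bounds $Z_j$ by the largest standardized difference over all competitors. This pays for the competitors at each scale of standard error, and then pays again for the number of scales. We show that the second payment is unnecessary.

Suppose first that the estimates are Gaussian with known covariance. Let $c_j(\alpha)$ be the smallest critical value that has level $\alpha$ whenever $j$ is a best model. Let $Q_j(\alpha)$ be the corresponding quantile for the worst single ball $\{t:s_{jt}\le r\}$, defined in Section 2.1. For any number of models and any covariance matrix, we prove that

$$Q_j(0.05)\le c_j(0.05)\le Q_j(0.05)+2.2 .$$

The worst-case gap tends to zero with $\alpha$.

Our second main result removes the Gaussian assumption. For iid bounded losses, Chapter 3 bounds the winner's lead in terms of its own empirical standard error and an observable one-ball complexity. For binary classification, the resulting distribution-free critical value is optimal up to constants for every countable class.

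## 1.1 Motivation

In a regular parametric model, Wilks' theorem says that the empirical optimum beats the true optimum by an amount governed by the dimension. Model selection has no such regularity. Risk curves may be flat, kinked or multimodal, and their shape is unknown. We want a bound that depends only on the local geometry of the candidates and holds for every risk curve.

The apparent obstacle is the law of the iterated logarithm. Along a long path of equally good models, some competitor will look highly significant. To win, however, it needs the largest raw advantage. We show that the winner's lead lies within a few of its own standard errors of one of a short list of deterministic numbers. Those numbers pick out the only scales that need checking.

This observation has three further consequences.

- With Gaussian noise and comparable designs, a Forward Selection (FS) path of any length needs only a bounded correction. No sparsity, incoherence or signal-strength condition is involved (Section 2.2).
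- On a Gaussian path with equal steps, testing against the winner detects a family of alternatives at a fixed number of standard errors. No monotone test does so uniformly (Section 2.3).
- A classifier family admits a distribution-free critical value that does not grow with the sample size exactly when its star number is finite (Section 3.2).

## 1.2 Related work

**Confidence sets for the best model.** Subset selection and multiple comparisons with the best (Gupta, 1965; Hsu, 1984) calibrate a maximum over competitors at equal means. Hansen et al. (2011), Lei (2020) and Kissel and Lei (2022) calibrate such maxima by resampling or simulation, sometimes after screening. Zhang et al. (2024) use a stabilized comparator. Kim and Ramdas (2025) and Takatsu and Kuchibhotla (2025) choose the comparator on a separate sample, which gives dimension-free validity and adaptive rates. We study the rule that selects and tests on the same data.

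**Inference on winners.** Hung and Fithian (2019) justify an unadjusted test of the winner against the runner-up, which inspired HFnaive. Andrews et al. (2024) condition on the winner. Zrnic and Fithian (2024) and the preprint arXiv:2612.38403 reduce the correction when few candidates are plausible winners. Our reduction holds however many are plausible. For Bernoulli data, arXiv:2612.20565 shows that a common threshold must grow with the number of candidates in the worst case. We treat each covariance matrix separately.

**Empirical processes.** The closest results are the Wilks phenomenon of Boucheron and Massart (2011) and the ratio inequalities of Giné and Koltchinskii (2006). The first assumes a relation between variance and excess risk. The second holds for all functions at once, and standardizing by the standard deviation then costs an iterated logarithm. The local bounds of Koltchinskii (2006) use the diameter of a set of near-minimizers, whereas ours uses the winner's own distance. The star number comes from active learning (Hanneke and Yang, 2015).

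**Borrowed ideas.** Bounding a convex function through a supporting half-space is the standard route to convex concentration (Talagrand, 1995). We apply it inside nested sublevel sets, using Caffarelli (2000). Our swap between two samples follows Panchenko (2003).

## 1.3 Notation and definitions

Write $\bar\Phi=1-\Phi$ for the standard normal tail, $z_\alpha=\bar\Phi^{-1}(\alpha)$, and $L=\log(e/\alpha)$. The process $B$ is a standard Brownian motion, and $a\vee b=\max(a,b)$. Subscripts $c$ and $v$ mark construction and validation data. The positive constants $c,C$ are universal and may change between lines.

A *best model* minimizes the true risk $R_t$, and a *winner* minimizes its estimate. We set $Z_j=0$ when $\hat t=j$. If several models are best, coverage refers to each one separately.

## 1.4 Background

The usual critical value is the upper $\alpha$ quantile of $\max_{t\ne j}(\hat R_j-\hat R_t)/s_{jt}$ when all risks are equal. We call it the *equal-risk constant*. In the Gaussian model it is always valid for $Z_j$.

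Our running example is the *equal-step path*, on which

$$\hat R_0-\hat R_t=B_t+R_0-R_t,\qquad t=1,\dots,m .$$

It describes nested fits whose increments are orthogonal and equally long. Its equal-risk constant grows like $\sqrt{2\log\log m}$ (Darling and Erdős, 1956).

# Chapter 2. Gaussian risk estimates

Section 2.1 states the main theorem, and Section 2.2 applies it to FS. Section 2.3 compares the winner test with monotone tests, and Section 2.4 states the supporting inequalities. Proofs are in Chapter 5.

## 2.1 The critical value

**Assumption 1.** *Up to a term common to all coordinates, $(\hat R_0,\dots,\hat R_m)\sim N(R,\Sigma)$, where $m\ge1$ and $\Sigma$ is known. Also $s_{jt}>0$ whenever $j\neq t$.*

Fix $j$. The worst-case error and the smallest valid critical value are

$$\pi_j(z)=\sup_{R:\;R_j=\min_tR_t}\mathbb P(Z_j>z),\qquad c_j(\alpha)=\min\{z\ge0:\pi_j(z)\le\alpha\}.$$

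Thus $\{j:Z_j\le c_j(\alpha)\}$ covers any given best model with probability at least $1-\alpha$.

Let $G_t=(\hat R_j-\hat R_t)-(R_j-R_t)$, and define

$$q_j(u)=\sup_{r>0}\;\mathbb P\Big(\max_{t\ne j:\;s_{jt}\le r}G_t>ur\Big),\qquad Q_j(\alpha)=\min\{u\ge0:q_j(u)\le\alpha\}.$$

The supremum over radii stands outside the probability. Only the $m$ radii $r=s_{jt}$ matter, so $Q_j$ can be simulated from $\Sigma$. A single competitor already gives $Q_j(\alpha)\ge z_\alpha$.

**Theorem 2.1.** *Assume 1, and let $0<\alpha\le1/2$. Then*

$$Q_j(\alpha)\le c_j(\alpha)\le Q_j(\alpha)+\gamma(\alpha),$$

*where $\gamma(\alpha)$, the supremum of $c_j(\alpha)-Q_j(\alpha)$ over all $m$, $\Sigma$ and $j$, satisfies*

$$\gamma(0.05)\le2.2,\qquad \gamma(\alpha)\le C\,\frac{\log L}{\sqrt L}.$$

*For all sufficiently small $\alpha$, we also have $\gamma(\alpha)\ge c\log L/\sqrt L$.*

The lower bound on $c_j$ comes from tying the models in one ball and making all others much worse. So these configurations are least favorable to within $\gamma(\alpha)$, for every covariance matrix.

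Two examples with independent $G_1,\dots,G_m$ show the range of behavior. If their standard errors are equal, as in an idealized step of wrapper search, then $Q_j\sim\sqrt{2\log m}$ and the full correction is needed. If instead $s_{jt}=2^t$, then $q_j(u)\le\sum_{i\ge0}\bar\Phi(2^iu)$ and $c_j$ is bounded in $m$. The equal-risk constant is the same in both examples.

The theorem also bounds the regret $\Delta_j=R_j-\min_tR_t$ of any fixed model. Subtracting $\Delta_j$ from $\hat R_j$ makes $j$ a best model. Hence

$$\Delta_j\ge\hat R_j-\hat R_{\hat t}-c_j(\alpha)\,s_{j\hat t}$$

with probability at least $1-\alpha$.

## 2.2 Forward Selection paths

**Assumption 2.** *The validation response is $Y_v=\mu_v+\epsilon_v$, with arbitrary mean $\mu_v$. Given the construction data and the validation design $\mathbf X_v$, the noise is $N(0,\sigma^2I)$ with $\sigma$ known. The estimates $\hat\beta_0,\dots,\hat\beta_m$ use only the construction data, and:*

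1. *the increments $\mathbf X_c(\hat\beta_t-\hat\beta_{t-1})$ have pairwise nonnegative inner products;*
2. *for some $a>0$ and $\rho\ge1$, every $b$ in the span of the estimates satisfies $\|\mathbf X_cb\|\le a\|\mathbf X_vb\|\le\rho\|\mathbf X_cb\|$;*
3. *the vectors $\mathbf X_v\hat\beta_t$ are distinct.*

We take $\hat R_t=\|Y_v-\mathbf X_v\hat\beta_t\|^2$. The target is the risk at the validation points, $R_t=\|\mu_v-\mathbf X_v\hat\beta_t\|^2$.

Nested least-squares fits have orthogonal increments, so FS and Orthogonal Matching Pursuit satisfy the first condition. So do ridge regression and the other ordered linear smoothers of Kneip (1994).

**Corollary 2.2.** *Assume 2. Conditionally on the construction data and $\mathbf X_v$, every $j$ satisfies*

$$c_j(\alpha)\le\rho\,z_{\alpha/8}+\gamma(\alpha)\qquad(0<\alpha\le1/2).$$

*In particular, $c_j(0.05)\le2.5\rho+2.2$.*

*Suppose further that the design rows are iid centered Gaussian in $\mathbb R^p$ with any nonsingular covariance, and that the path consists of $m$ steps of FS. Put $n=\min(n_c,n_v)$. If $m\log(ep/m)\le cn$, then Assumption 2.2 holds with $\rho=2$ with probability at least $1-4e^{-cn}$.*

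The correction that HFnaive omits is therefore bounded on such paths. It cannot be dropped altogether. On a long equal-step path with equal risks, the uncorrected 95% rule excludes model 0 with probability about $0.26$ (Section 5.1.3).

## 2.3 On the effect of $m$

Call a test of "model 0 is best" *monotone* if its rejection function is nondecreasing in each difference $\hat R_0-\hat R_t$. Maximum tests without screening are monotone, as are Bonferroni tests with fixed weights. The winner test is not, because improving a noisy competitor can change the denominator of $Z_0$.

On the equal-step path, consider the alternatives

$$R_0-R_t=\frac{a\,(k-|t-k|)}{\sqrt k},\qquad k=1,\dots,m. \tag{2.1}$$

Under the $k$th alternative, model $k$ is best and model 0 is $a$ standard errors worse.

**Proposition 2.3.** *Let $m\ge2$, $a>0$ and $0<\alpha\le1/2$.*

1. *Every monotone level-$\alpha$ test has power at most $\alpha+(3e^{a^2}/\log_4m)^{1/2}$ against some alternative in (2.1).*
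2. *If $a\ge4\{z_{\alpha/2}+\gamma(\alpha)\}$, the test $Z_0>c_0(\alpha)$ has power at least $1-3\bar\Phi(a/2)$ against all of them.*

Monotone tests thus need $a$ of order at least $\sqrt{\log\log m}$, while a constant suffices for the winner test.

## 2.4 Supporting results

The first inequality depends on neither the means nor the correlations.

**Proposition 2.4.** *Let $X_1,\dots,X_m$ be jointly Gaussian with standard deviations $s_t>0$, and let $F=\max_tX_t=X_\tau$. Put $x_0=\infty$, and choose $x_k$ with $\mathbb P(F\le x_k)=2^{-k}$ for $k\ge1$. Define $K$ by $x_K<F\le x_{K-1}$. Then for all $h>0$,*

$$\mathbb P(F-x_K>h\,s_\tau)\le2\bar\Phi(h).$$

**Proposition 2.5.** *Assume 1. For $0<u<z$ and $0<h<z$,*

$$q_j(z)\le\pi_j(z)\le2\bar\Phi(h)+\sum_{k\ge1}\min\{2^{-k},\,Nq_j(u)\},\qquad N=\left\lceil\frac{\log\{z/(z-h)\}}{\log(z/u)}\right\rceil .$$

# Chapter 3. Bounded losses

We now drop normality and estimate the standard errors. Section 3.1 treats general losses. Section 3.2 shows that the result is sharp for classification.

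## 3.1 A finite-sample bound

**Assumption 3.** *The validation cases $\xi_1,\dots,\xi_n$ are iid. The candidates form a countable family of fixed loss functions $\ell_t$ with values in $[0,1]$. Both $R_t=\mathbb E\ell_t(\xi_1)$ and its empirical version attain their minima.*

Models fitted on independent construction data count as fixed, by conditioning. Define

$$D_{jt}=\sum_{i}(\ell_j-\ell_t)(\xi_i),\qquad \hat s_{jt}^2=\sum_i(\ell_j-\ell_t)^2(\xi_i).$$

With independent fair signs $e_i$, the one-ball complexity of the sample is

$$\hat w_j=\sup_{r\ge1}\frac1r\,\mathbb E_e\sup_{t:\;\hat s_{jt}\le r}\Big|\sum_ie_i(\ell_j-\ell_t)(\xi_i)\Big| .$$

Put $\kappa_j=\hat w_j+\sqrt L$.

**Theorem 3.1.** *There is a universal constant $C_0$ with the following property. Assume 3, let $j$ be a best model, and let $0<\alpha<1$. With probability at least $1-\alpha$, every winner $\hat t$ satisfies*

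$$D_{j\hat t}\le C_0\,\kappa_j\,(\hat s_{j\hat t}+\kappa_j). \tag{3.1}$$

The indices satisfying (3.1) therefore form a distribution-free confidence set $\hat{\mathcal C}$. Its validity uses no relation between variance and excess risk. When such a relation holds, the set shrinks accordingly.

**Corollary 3.2.** *Assume 3, and suppose that $\hat w_t\le W$ for every $t$ and every sample. Suppose also that, for a best model $j$ and some $A\ge1$ and $\nu\in(0,1]$,*

$$\mathbb E(\ell_t-\ell_j)^2\le A(R_t-R_j)^\nu\quad\text{for all }t .$$

*Then with probability at least $1-\alpha$,*

$$\sup_{t\in\hat{\mathcal C}}(R_t-R_j)\le C\left(\frac{A(W^2+L)}{n}\right)^{1/(2-\nu)} .$$

This is the familiar fast rate for empirical risk minimization (Koltchinskii, 2006). Here it holds for the whole set, which does not use $A$ or $\nu$.

## 3.2 Classification

Let $\mathcal H$ be a countable class of at least two binary classifiers, with 0–1 loss. Then $T=D_{j\hat t}/\hat s_{j\hat t}$ is McNemar's statistic, with $0/0=0$.

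Let $c(\mathcal H,\alpha)$ be the infimum of those $z$ for which $\mathbb P(T>z)\le\alpha$ for all sample sizes, distributions, best classifiers and choices of winner. Let $W(\mathcal H)$ be the supremum of $\hat w_j$ over all finite samples and all $j$. It does not depend on the labels.

The *star number* $\mathfrak s$ is the supremum of the integers $s$ for which there are points $x_1,\dots,x_s$ and classifiers $h_0,\dots,h_s\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. The VC dimension $d$ is at most $\mathfrak s$.

**Theorem 3.3.** *For every such class and every $0<\alpha\le1/4$,*

$$c\{W(\mathcal H)+\sqrt L\}\le c(\mathcal H,\alpha)\le C\{W(\mathcal H)+\sqrt L\}.$$

*Moreover, $c\sqrt{\log\mathfrak s}\le W(\mathcal H)\le C\sqrt{d\log(e\mathfrak s)}$. Hence $c(\mathcal H,\alpha)$ is finite if and only if $\mathfrak s$ is finite.*

Thresholds on a fixed score have $\mathfrak s\le2$. One critical value therefore serves for every sample size and distribution, although the maximally selected statistic can diverge. Intervals with rational endpoints have $\mathfrak s=\infty$, so no such value exists for them.

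# Chapter 4. Conclusions

## 4.1 Summary and discussion

The cost of testing against the winner is set by the worst single ball of competitors. We proved this to within an additive constant for every Gaussian covariance matrix, and to within a constant factor for every countable classifier family.

These results characterize the cost, but do not give finely tuned constants. Iterated logarithms grow slowly, so at common path lengths the equal-risk constant can be smaller than $Q_j+2.2$. The smaller of the two is valid. We have not evaluated $C_0$. The winner test is also not uniformly more powerful than a maximum test, since it can overlook a close competitor when the winner is distant and noisy.

## 4.2 Future work

The exact value of $\gamma(0.05)$ is unknown. Theorem 3.1 concerns a single validation set. Extending it to $V$-fold cross-validation with a separate FS path in each fold would require control of the dependence between folds.

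# Chapter 5. Proofs and Lemmas

## 5.1 Proofs

### 5.1.1 Proof of Proposition 2.4

Write $X_t=\langle g,a_t\rangle-\mu_t$, where $g$ is standard Gaussian and $\|a_t\|=s_t$. The law of $F$ has no atoms, so the $x_k$ exist and $K$ is finite almost surely. The sets $S_k=\{g:F(g)\le x_k\}$ are convex and decreasing, with probabilities $2^{-k}$.

Suppose that $K=k$ and $F-x_k>hs_\tau$. Then $g\in S_{k-1}$. Every $g'\in S_k$ satisfies $\langle g',a_\tau\rangle-\mu_\tau\le x_k$, so

$$s_\tau\|g-g'\|\ge\langle g-g',a_\tau\rangle\ge F-x_k .$$

Hence $\operatorname{dist}(g,S_k)>h$.

Conditionally on $S_{k-1}$, the set $S_k$ has probability $1/2$. By Lemma 5.1, the conditional probability of lying farther than $h$ from it is at most $\bar\Phi(h)$. Summing over $k$ gives $\sum_{k\ge1}2^{-(k-1)}\bar\Phi(h)=2\bar\Phi(h)$. □

### 5.1.2 Proof of Proposition 2.5

**Lower bound.** Fix $r$. Set $R_t=R_j$ when $s_{jt}\le r$, and send the other risks to infinity. The probability of a winner outside the ball tends to zero. If the winner is inside and the maximum of $G_t$ over the ball exceeds $zr$, then $Z_j>z$. Now take the supremum over $r$.

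**Upper bound.** Let $j$ be best, and apply Proposition 2.4 to $X_t=\hat R_j-\hat R_t$ for $t\ne j$. These variables satisfy $X_t\le G_t$. If $Z_j>z$, then $\tau=\hat t$ and $s_\tau<F/z$.

Discard the event in Proposition 2.4, and suppose that $Z_j>z$ and $K=k$. Then

$$x_k<F\le x_k+hs_\tau<x_k+hF/z .$$

Thus $x_k>0$ and $x_k<F<x_kz/(z-h)$.

Put $\lambda=z/u$. This range is covered by the $N$ deterministic intervals $(y,\lambda y]$ with $y=x_k\lambda^i$ and $0\le i<N$. If $F$ lies in one of them, then with $r=y/u$,

$$s_\tau<\lambda y/z=r,\qquad G_\tau\ge F>ur .$$

For each interval, this has probability at most $q_j(u)$. So the contribution of $K=k$ is at most $Nq_j(u)$. It is also at most $\mathbb P(K=k)=2^{-k}$. □

### 5.1.3 Proof of Theorem 2.1

Proposition 2.5 gives $c_j\ge Q_j$.

**Upper bound.** Choose $b\ge z_\alpha$, $0<h\le b$ and $\eta>0$. Set

$$u=Q_j(\alpha)+b-z_\alpha\ge b,\qquad z=u+\eta .$$

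For each nonempty ball, $r^{-1}\max_{s_{jt}\le r}G_t$ is a 1-Lipschitz function of a standard Gaussian vector. It is at most $Q_j(\alpha)$ with probability at least $\Phi(z_\alpha)$. Lemma 5.1 therefore gives $q_j(u)\le\bar\Phi(b)$.

We have $\log(z/u)\ge\eta/z$. Also,

$$z\log\frac z{z-h}=\sum_{i\ge1}\frac{h^i}{i\,z^{i-1}}$$

decreases in $z$. Since $z\ge b+\eta$, it follows that

$$N\le N_0=\left\lceil\frac{b+\eta}{\eta}\log\frac{b+\eta}{b+\eta-h}\right\rceil .$$

For every positive integer $M$, Proposition 2.5 now yields

$$\pi_j\big(Q_j(\alpha)+b+\eta-z_\alpha\big)\le2\bar\Phi(h)+MN_0\bar\Phi(b)+2^{-M}. \tag{5.1}$$

The right side does not involve $m$ or $\Sigma$.

For $\alpha=0.05$, take $b=3.5$, $h=2.5$, $\eta=0.3$ and $M=8$. Then $N_0=14$, and (5.1) is at most

$$0.0125+0.0261+0.0040<0.05 .$$

The gap is $3.8-z_{0.05}<2.2$.

For general $\alpha$, take $h=b\ge1$, $\eta=1/b$ and $M=\lceil\log_2(1/\bar\Phi(b))\rceil$. Then $N_0\le Cb^3$ and $M\le Cb^2$. With $b=z_\alpha+\delta$, the right side of (5.1) is at most

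$$Cb^5\bar\Phi(b)\le\alpha\cdot Cb^5\exp(-z_\alpha\delta-\delta^2/2).$$

Let $\delta=A\log L/\sqrt L$, with $A$ a large universal constant. For large $L$ we have $\sqrt L\le z_\alpha\le\sqrt{2L}$, so the factor multiplying $\alpha$ is at most $C(2+A)^5L^{5/2-A}\le1$. For the remaining bounded range of $L$, the term $\delta^2/2$ gives the same conclusion. In both cases $\delta+1/b\le C\log L/\sqrt L$.

**Sharpness of the gap.** Take the equal-step path and $j=0$. The reflection principle gives $q_0(u)\le2\bar\Phi(u)$, so $Q_0(\alpha)\le z_{\alpha/2}$.

With equal risks, $Z_0$ converges in law as $m\to\infty$ to $B_\tau/\sqrt\tau$, where $\tau$ maximizes $B$ on $[0,1]$. The classical joint density of $(B_\tau,\tau)$ is

$$\frac{x\,e^{-x^2/(2t)}}{\pi t^{3/2}(1-t)^{1/2}},\qquad x>0,\quad 0<t<1$$

(Karatzas and Shreve, 1991, Section 2.8). Integrating gives $\mathbb P(B_\tau/\sqrt\tau>z)=e^{-z^2/2}$, which is about $0.26$ at $z=z_{0.05}$. Therefore

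$$\gamma(\alpha)\ge\sqrt{2\log(1/\alpha)}-z_{\alpha/2}.$$

The inequality $2\bar\Phi(u)\le u^{-1}e^{-u^2/2}$ gives $2\log(1/\alpha)\ge z_{\alpha/2}^2+2\log z_{\alpha/2}$. For small $\alpha$, the last display is thus at least $c\log L/\sqrt L$. □

### 5.1.4 Proof of Corollary 2.2

The loss differences are linear in $\epsilon_v$, so Assumption 1 holds conditionally. After a common rescaling,

$$G_t=\langle g,\,a\mathbf X_v(\hat\beta_t-\hat\beta_j)\rangle .$$

Define $H_t=\langle g',\mathbf X_c(\hat\beta_t-\hat\beta_j)\rangle$ for a standard Gaussian $g'$, and let $v_t=\operatorname{Var}H_t$. Assumption 2.2 gives $v_t\le s_{jt}^2$ and $\operatorname{Cov}G\preceq\rho^2\operatorname{Cov}H$.

Hence $\rho H$ has the law of $G$ plus an independent centered Gaussian vector. That vector is nonnegative at the maximizer of $G$ with probability at least $1/2$. For the ball $I=\{t\ne j:s_{jt}\le r\}$, this gives

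$$\mathbb P\big(\max_IG_t>ur\big)\le2\,\mathbb P\big(\max_IH_t>ur/\rho\big).$$

If $s$ and $t$ lie on the same side of $j$, Assumption 2.1 gives $\operatorname{Cov}(H_s,H_t)\ge\min(v_s,v_t)$. By Slepian's inequality, the maximum on each side is stochastically at most $\max_{x\le r^2}B_x$. So $q_j(u)\le8\bar\Phi(u/\rho)$, and Theorem 2.1 applies. Numerically, $z_{0.05/8}<2.5$.

For the last claim, the singular values of an $n'\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt{n'}$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35). Apply this with $x=0.1\sqrt{n'}$ to each whitened set of $m$ columns, for $n'=n_c$ and $n'=n_v$. There are at most $(ep/m)^m$ sets. With the stated probability, all singular values divided by $\sqrt{n'}$ lie in $[0.85,1.15]$. Then we may take $\rho=(1.15/0.85)^2<2$. □

### 5.1.5 Proof of Proposition 2.3

**Monotone tests.** The mean in (2.1) is at most $a\min(t,k)/\sqrt k$. Raising it to this value cannot lower the power. The raised alternative has likelihood ratio

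$$\Lambda_k=\exp\big(aB_k/\sqrt k-a^2/2\big)$$

with respect to equal risks.

Let $\bar\Lambda$ average these ratios over the $J\ge\log_4m$ values $k=4^l\le m$. Then

$$\operatorname{Var}\bar\Lambda=J^{-2}\sum_{l,l'}\big(e^{a^22^{-|l-l'|}}-1\big)\le J^{-2}e^{a^2}\sum_{l,l'}2^{-|l-l'|}\le\frac{3e^{a^2}}J .$$

By Cauchy–Schwarz, the average power is at most $\alpha+(\operatorname{Var}\bar\Lambda)^{1/2}$.

**The winner test.** With probability $1-\bar\Phi(a/2)$, we have $\hat R_0-\hat R_k>a\sqrt k/2$. For $t\ge4k$, the mean in (2.1) is at most $-at/(2\sqrt k)$. Time inversion and reflection give

$$\mathbb P\Big(\sup_{t\ge4k}B_t/t>\frac a{2\sqrt k}\Big)\le2\bar\Phi(a).$$

Outside these two exceptional events, $\hat t<4k$ and $Z_0>a/4$. Finally, $c_0(\alpha)\le z_{\alpha/2}+\gamma(\alpha)$ by Section 5.1.3. □

### 5.1.6 Proof of Theorem 3.1

Drop the subscript $j$. Put $f_t=\ell_j-\ell_t$ and $s_t^2=\mathbb E\hat s_t^2$, and note that $\mathbb ED_t\le0$. Define

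$$y=8\log(17/\alpha),\qquad \psi(r)=\mathbb E\sup_{s_t\le r}\Big|\sum_ie_if_t(\xi_i)\Big| .$$

Let $w$ be the smallest number in $\{\sqrt y,2\sqrt y,4\sqrt y,\dots\}$ such that $\psi(r)\le wr$ for all $r\ge w$. It exists because $\psi\le n$.

**Step 1: empirical and population norms.** Fix $r\ge w$. For each $l\ge0$, apply Lemma 5.2(a) at radius $2^lr$ with deviation parameter $(l+3)y$. The resulting bound is at most $Cwr2^{3l/2}$. Hence, with probability at least $1-2e^{-3y}$,

$$|\hat s_t^2-s_t^2|\le Cwr\,(1\vee s_t/r)^{3/2}\quad\text{for all }t. \tag{5.2}$$

The same statement holds for $|D_t-\mathbb ED_t|$.

Take $r=w$. The right side of (5.2) is at most $s_t^2/2$ once $s_t/w$ exceeds a constant. So there is a constant $C_1\ge1$ and an event $\Omega$, of probability at least $1-2e^{-3y}$, on which

$$C_1^{-1}(s_t\vee w)\le\hat s_t\vee w\le C_1(s_t\vee w)\quad\text{for all }t. \tag{5.3}$$

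**Step 2: the lead exceeds a low quantile by little.** Let $F=\sup_tD_t$, and choose a number $x$ with

$$\mathbb P(F<x)\le e^{-y}\le\mathbb P(F\le x).$$

Set $\Psi=\sup_t(D_t-x)/(s_t\vee w)$. Let $\Psi'$ be the same quantity for an independent sample $\xi'$. Then $\mathbb P(\Psi'\le0)\ge e^{-y}$.

Let $E$ be the event that

$$\sum_i\{f_t(\xi_i)-f_t(\xi_i')\}^2\le4C_1^2(s_t\vee w)^2\quad\text{for all }t .$$

By (5.3), $\mathbb P(E^c)\le4e^{-3y}$. Swapping any $\xi_i$ with $\xi'_i$ leaves $E$ unchanged. On $E$, the function

$$\phi(e)=\sup_t\frac{\frac12\sum_i\{(1+e_i)f_t(\xi_i)+(1-e_i)f_t(\xi_i')\}-x}{s_t\vee w}$$

is convex and $C_1$-Lipschitz. The triple $(\phi(e),\phi(-e),\mathbf 1_E)$ has the law of $(\Psi,\Psi',\mathbf 1_E)$.

Given both samples, $\phi(e)$ and $\phi(-e)$ share a median. Lemma 5.2(c) with $u=4\sqrt y$ gives

$$\mathbb P(\Psi-\Psi'>8C_1\sqrt y)\le8e^{-2y}+4e^{-3y}\le12e^{-2y}.$$

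By independence, the left side is at least $e^{-y}\,\mathbb P(\Psi>8C_1\sqrt y)$. So with probability at least $1-12e^{-y}$, every winner satisfies

$$F-x\le8C_1w\,(s_{\hat t}\vee w). \tag{5.4}$$

**Step 3: one ball controls the quantile.** By Lemma 5.2(a) and $\mathbb ED_t\le0$, there is a constant $C_2$ such that, for each fixed $r\ge w$,

$$\mathbb P\Big(\sup_{s_t\le r}D_t\ge C_2wr\Big)\le e^{-y}.$$

If $x>C_2w^2$, use the deterministic radius $r=x/(C_2w)$. With probability at least $1-2e^{-y}$ we have $\sup_{s_t\le r}D_t<x\le F$. Every winner then has $s_{\hat t}>r$, and so

$$x\le C_2w\,(s_{\hat t}\vee w). \tag{5.5}$$

If $x\le C_2w^2$, then (5.5) holds trivially. Combining (5.3)–(5.5) gives

$$D_{\hat t}\le Cw\,(\hat s_{\hat t}\vee w).$$

**Step 4: replacing $w$ by its estimate.** If $w=\sqrt y$, then $w\le C\sqrt L$. Otherwise, minimality supplies a deterministic $r\ge w/2$ with $\psi(r)>wr/2\ge y$.

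By Lemma 5.2(b), the conditional Rademacher average over $\{s_t\le r\}$ is at least $wr/4$ with probability at least $1-e^{-y/8}$. On $\Omega$, this set lies inside $\{\hat s_t\le2C_1r\}$. Hence $\hat w_j\ge w/(8C_1)$.

In both cases $w\le C\kappa_j$. The exceptional probabilities in the four steps sum to at most $17e^{-y/8}=\alpha$. □

### 5.1.7 Proof of Corollary 3.2

Keep the preceding notation, and write $\Delta_t=R_t-R_j$. The event in Step 4 has positive probability and $w$ is deterministic, so $w\le C(W+\sqrt L)$. Put $\bar w=w\vee(W+\sqrt L)$. If $\bar w^2>n$, the claim follows from $\Delta_t\le1$.

Otherwise, define

$$r=(A\bar w^\nu n^{1-\nu})^{1/(2-\nu)}\ge\bar w,\qquad a_t=1\vee s_t/r .$$

The variance condition becomes

$$n\Delta_t\ge\bar wr\,(s_t/r)^{2/\nu}. \tag{5.6}$$

By Step 1, with probability at least $1-4e^{-3y}\ge1-\alpha$, we have (5.3) and

$$D_t+n\Delta_t\le C\bar wr\,a_t^{3/2}\quad\text{for all }t. \tag{5.7}$$

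Since $D_{\hat t}\ge0$ and $2/\nu\ge2$, these inequalities force $a_{\hat t}\le C$.

For $t\in\hat{\mathcal C}$, the triangle inequality $\hat s_{t\hat t}\le\hat s_t+\hat s_{\hat t}$ now gives

$$-D_t\le D_{\hat t}-D_t\le C_0\bar w(\hat s_t+\hat s_{\hat t}+\bar w)\le C\bar wr\,a_t .$$

With (5.7), this yields $n\Delta_t\le C\bar wr\,a_t^{3/2}$. Then (5.6) forces $a_t\le C$. Therefore

$$\Delta_t\le C\bar wr/n=C(A\bar w^2/n)^{1/(2-\nu)}. \qquad\square$$

### 5.1.8 Proof of Theorem 3.3

**Upper bound on the critical value.** If $\hat s_{j\hat t}\ge\kappa_j$, then (3.1) gives $T\le2C_0\kappa_j$. Otherwise $T\le\kappa_j$, because 0–1 loss satisfies $D_{jt}\le\hat s_{jt}^2$.

**Lower bound on the critical value.** Put all mass on one point where two classifiers disagree, and give it a fair label. The central limit theorem shows that

$$c(\mathcal H,\alpha)\ge z_\alpha\ge\max(0.67,\,c\sqrt L).$$

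Next fix points $x_1,\dots,x_M$, with repeats allowed, and a classifier $h_j$. Let $S$ range over the sets $\{i:h(x_i)\ne h_j(x_i)\}$ for $h\in\mathcal H$. These include the empty set. With independent standard normals $g_i$, put $G_S=\sum_{i\in S}g_i$ and

$$u=\max_{k\ge1}\;k^{-1/2}\,\mathbb E\max_{|S|\le k}G_S .$$

Jensen's inequality and symmetry give $\hat w_j\le\sqrt{2\pi}\,u$. It suffices to prove $c(\mathcal H,\alpha)\ge u/32$. We may assume $u\ge6$, since otherwise the preceding bound applies.

Let $k$ attain the maximum, and set $\eta=u/(2\sqrt k)$. For large $n$, draw an index $i$ uniformly and use the point $x_i$. Let its label agree with $h_j(x_i)$ with probability $(1+\eta\sqrt{M/n})/2$. Then $h_j$ is best.

As $n\to\infty$, the variables $\sqrt{M/n}\,D_{jt}$ converge jointly in law to $G_S-\eta|S|$, and $M\hat s_{jt}^2/n\to|S|$ in probability. The limit has an almost surely unique maximizer $\hat S$, with value $F$. Hence $T$ converges in law to $F/\sqrt{|\hat S|}$.

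By Gaussian concentration, $\max_{|S|\le k}G_S>3u\sqrt k/4$ with probability at least $1-e^{-u^2/32}>0.67$. On this event, $F>u\sqrt k/4$.

For $l\ge3$, consider the sets with $4^lk<|S|\le4^{l+1}k$, and put $r=2^{l+1}\sqrt k$. Their expected maximum is at most $ur$, while their penalties $\eta|S|$ exceed $2^{l-2}ur$. The probability that any such set has a positive penalized value is therefore at most

$$\sum_{l\ge3}\exp\{-u^2(2^{l-2}-1)^2/2\}<0.01 .$$

So with probability above $1/2$, we have $|\hat S|\le64k$ and $F/\sqrt{|\hat S|}>u/32$. Since $\alpha\le1/4$, the lower bound follows.

**The star number.** Repeat each point of a star of size $s$ exactly $k$ times, use radius $\sqrt k$, and let $k\to\infty$. This gives

$$W(\mathcal H)\ge\mathbb E\max_{i\le s}|g_i|\ge c\sqrt{\log s}.$$

Conversely, suppose $\mathfrak s<\infty$. On any sample, take the disagreement sets of size at most $k$, and choose a minimal subfamily with the same union. Each member has a point in no other member, so the subfamily forms a star. The union thus has at most $\mathfrak sk$ points, as observed by Hanneke and Yang (2015).

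By Haussler (1995), the indicator vectors of these sets have Euclidean $\varepsilon$-entropy at most $Cd\log(e\mathfrak sk/\varepsilon^2)$ for $\varepsilon\le\sqrt k$. Dudley's integral bounds their Rademacher average by

$$C\int_0^{\sqrt k}\sqrt{d\log(e\mathfrak sk/\varepsilon^2)}\,d\varepsilon\le C\sqrt{kd\log(e\mathfrak s)} .$$

Dividing by $\sqrt k$ completes the proof. □

## 5.2 Lemmas

These are published results, stated in the forms used above.

**Lemma 5.1.** *Let $\mathbb P_S$ be a standard Gaussian law conditioned on a convex set $S$ of positive probability, possibly the whole space. If $\mathbb P_S(E)\ge\Phi(a)$ and $h\ge0$, then*

$$\mathbb P_S\{\operatorname{dist}(g,E)>h\}\le\bar\Phi(a+h).$$

For the whole space this is Gaussian isoperimetry (Borell, 1975). The general case follows because $\mathbb P_S$ is a 1-Lipschitz image of the standard Gaussian law (Caffarelli, 2000).

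**Lemma 5.2.** *Let $\xi_1,\dots,\xi_n$ be iid. Let $f$ range over a countable family of functions into $[-1,1]$ with $n\mathbb Ef^2\le r^2$. Put $\hat\psi=\mathbb E_e\sup_f|\sum_ie_if(\xi_i)|$ and $\psi=\mathbb E\hat\psi$.*

*(a) For $y>0$, each of*

$$\sup_f\Big|\sum_i\{f(\xi_i)-\mathbb Ef\}\Big|\quad\text{and}\quad\sup_f\Big|\sum_i\{f^2(\xi_i)-\mathbb Ef^2\}\Big|$$

*is at most $C(\psi+r\sqrt y+y)$ with probability at least $1-e^{-y}$.*

*(b) We have $\mathbb P(\hat\psi\le\psi/2)\le e^{-\psi/8}$.*

*(c) A convex $\Lambda$-Lipschitz function of independent fair signs differs from its median by more than $\Lambda u$ with probability at most $4e^{-u^2/8}$.*

Part (a) is Talagrand's inequality in the form of Bousquet (2002), combined with symmetrization and contraction. Part (b) is the lower-tail bound for conditional Rademacher averages of Boucheron et al. (2003). Part (c), Slepian's inequality, Gaussian concentration and Dudley's integral are in Ledoux and Talagrand (1991).

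# Bibliography

*Adapting to effective multiplicity in the winner's curse problem* (2026). arXiv:2612.38403.

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30.

Boucheron, S., Lugosi, G., and Massart, P. (2003). Concentration inequalities using the entropy method. *Annals of Probability*, 31.

Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 150.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214.

Darling, D. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, 23.

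Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34.

Gupta, S. (1965). On some multiple decision (selection and ranking) rules. *Technometrics*, 7.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

Hansen, P., Lunde, A., and Nason, J. (2011). The model confidence set. *Econometrica*, 79.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69.

Hsu, J. (1984). Constrained simultaneous confidence intervals for multiple comparisons with the best. *Annals of Statistics*, 12.

Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Annals of Statistics*, 47.

*Inferring the winner among dependent binomials* (2026). arXiv:2612.20565.

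Karatzas, I. and Shreve, S. (1991). *Brownian Motion and Stochastic Calculus*. Springer.

Kim, I. and Ramdas, A. (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Kissel, N. and Lei, J. (2022). Black-box model confidence sets using cross-validation with high-dimensional Gaussian comparison. arXiv:2211.04958.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics*, 22.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lei, J. (2020). Cross-validation with confidence. *Journal of the American Statistical Association*, 115.

Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31.

Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

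Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wieczorek, J. (2018). *Model Selection and Stopping Rules for High-Dimensional Forward Selection*. PhD thesis, Carnegie Mellon University.

Zhang, T., Lee, H., and Lei, J. (2024). Winners with confidence: discrete argmin inference with an application to model selection. arXiv:2408.02060.

Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.
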